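# Universal smoothing of quantum divergences via approximate flattest states

Claude

*Autonomous unpublished manuscript*

**Abstract.** If two states $\rho$ and $\sigma$ commute, the trace-distance ball of radius $\varepsilon$ around $\rho$ contains a *flattest state*, into which every state of the ball can be converted by a channel fixing $\sigma$. For maximally mixed $\sigma$, these states form the majorization flow. We determine how much of this survives without commutativity. For arbitrary $\rho$ and $\sigma$, we construct a state within distance $C(\ln\frac1\varepsilon)^{-1/25}$ of $\rho$ into which every state of the ball can be converted exactly, by a $\sigma$-preserving channel depending on that state. The constant $C$ is absolute. This one state smooths all quantum divergences simultaneously. We also show that some pairs require distance $c(\ln\frac1\varepsilon)^{-10}$, so no dimension-independent bound by a power of $\varepsilon$ is possible.

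## 1 Introduction

The trace-distance ball $B_\varepsilon(\rho)$ has a least element in the majorization order [HY10, HD17, HOS18]. Hanson and Datta [HD19] followed this element as $\varepsilon$ grows and called the resulting path the *majorization flow*. Their proofs of continuity bounds are universal because the path does not depend on the entropy being studied: one state maximizes every Schur concave function over the ball.

Majorization measures a state against the maximally mixed state. Hypothesis testing and thermodynamics require a general reference state $\sigma$. The order is then convertibility by channels which fix $\sigma$, and the role of entropies is played by divergences, that is, by functions of pairs of states obeying the data-processing inequality.

When $\rho$ commutes with $\sigma$, the ball still has a least element. Van der Meer, Ng and Wehner [vNW17] constructed it and called it the flattest state. Gour [Gou26] recently used it to solve the smoothing problem for all classical divergences at once. The construction clips the likelihood ratio of $\rho$ and $\sigma$, and it is justified by comparing Lorenz curves.

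A noncommuting pair has no likelihood ratio, and Lorenz curves do not determine the order (see [BG17]). The concluding section of [vNW17] raises the problem of smoothing in the presence of coherence, and suggests Gibbs-preserving channels as a setting. To our knowledge, it was not known whether a small ball always has a lower bound near its centre, uniformly in the dimension.

We prove that it does. We also prove that the distance from the centre to the nearest lower bound, which is at most $\varepsilon$ for commuting pairs, decays only logarithmically in the worst case.

**Overview and summary of contributions**

- In Section 3 we state the main results. Theorem 3.1 gives an approximate flattest state for every pair of states, and Theorem 3.2 shows that its logarithmic error cannot be avoided. The exponents of the logarithm in the two theorems do not match.
- In Section 4 we split an arbitrary pair into branches, each with a bounded effective spectral range.
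- In Section 5 we construct an operator which removes a small perturbation and is almost contractive for three Hilbert norms at once. We then prove Theorem 3.1.
- In Section 6 we prove Theorem 3.2, by encoding the Pauli group in a pair of states.
- In Section 7 we deduce a smoothing theorem for all quantum divergences and the existence of approximately least favourable pairs. We also discuss the thermodynamic meaning of the results.

## 2 Notation and definitions

Hilbert spaces are finite-dimensional unless stated otherwise. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. The trace distance is $T(\rho,\omega)=\frac12\|\rho-\omega\|_1$, and $B_\varepsilon(\rho)$ is the set of states $\omega$ with $T(\rho,\omega)\le\varepsilon$. The positive part of a self-adjoint operator $x$ is $(x)_+$. In operator inequalities, scalars stand for multiples of the identity. We abbreviate
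$$K[x]:=KxK^*.$$
All constants in $O(\cdot)$ are absolute.

**Relative majorization of quantum states.** We write $(\rho',\sigma')\prec(\rho,\sigma)$ if some channel (completely positive trace-preserving map) sends $\rho$ to $\rho'$ and $\sigma$ to $\sigma'$. A *divergence* is an extended-real function $D(\rho\|\sigma)$ which is monotone for this order.

Suppose that $\Lambda$ is completely positive and trace non-increasing, and that $\Lambda(\sigma')\le\sigma$ for two states $\sigma',\sigma$. Let $\nu$ be the normalization of $\sigma-\Lambda(\sigma')$, or any state if this difference vanishes. The *completion* of $\Lambda$,
$$x\mapsto\Lambda(x)+\big(\operatorname{Tr}x-\operatorname{Tr}\Lambda(x)\big)\,\nu,$$
is a channel which sends $\sigma'$ to $\sigma$.

**Contractions relative to $\sigma$.** For any positive definite $\sigma$, put $K^\sigma=\sigma^{-1/2}K\sigma^{1/2}$ and
$$\mathcal C(\sigma)=\{K:\ \|K\|\le1,\ \|K^\sigma\|\le1\}.$$
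The second condition says that $K[\sigma]\le\sigma$. The set $\mathcal C(\sigma)$ is convex and closed under products. It is also closed under $K\mapsto K^\sharp:=(K^\sigma)^*$, because $(K^\sharp)^\sigma=K^*$.

Appendix A contains two elementary constructions of such contractions and four standard inequalities, which are used throughout.

## 3 Approximate flattest states

We call a state $\hat\rho$ a *lower bound of $B_\varepsilon(\rho)$ relative to $\sigma$* if
$$(\hat\rho,\sigma)\prec(\omega,\sigma)\qquad\text{for every }\omega\in B_\varepsilon(\rho).$$
As in the commuting case, the channel may depend on $\omega$, while its output may not. The state $\sigma$ is always a lower bound. The question is how close to $\rho$ a lower bound can be.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For all states $\rho,\sigma$ on a finite-dimensional or separable Hilbert space and all $\varepsilon\in(0,1)$, the ball $B_\varepsilon(\rho)$ has a lower bound $\hat\rho$ relative to $\sigma$ with*
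$$T(\hat\rho,\rho)\le C\Big(\ln\frac1\varepsilon\Big)^{-1/25}.$$

The proof occupies Sections 4 and 5.

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. For every sufficiently large integer $\ell$, set $\varepsilon=C\ell^32^{-\ell}$ and $\delta=c\ell^{-10}$. Then there are full-rank states $\rho,\sigma$ in dimension $5\cdot2^\ell$ such that:*

1. *For all $\rho'\in B_\delta(\rho)$ and $\sigma'\in B_\delta(\sigma)$, some $\omega\in B_\varepsilon(\rho)$ has $(\rho',\sigma')\not\prec(\omega,\sigma)$.*
2. *For every $M\ge1$ there is a full-rank state $\sigma_M$ such that, for every $\rho'\in B_\delta(\rho)$, some $\omega\in B_\varepsilon(\rho)$ admits no channel $\Lambda$ with $\Lambda(\omega)=\rho'$ and $\Lambda(\sigma_M)\le M\sigma_M$.*

The proof is in Section 6. Let $r(\varepsilon)$ be the supremum, over all dimensions and all pairs $(\rho,\sigma)$, of the distance from $\rho$ to the set of lower bounds of $B_\varepsilon(\rho)$ relative to $\sigma$. Since $r$ is non-decreasing, the two theorems give the following.

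**Corollary 3.3.** *There are absolute constants $c,C>0$ such that, for all sufficiently small $\varepsilon$,*
$$c\Big(\ln\frac1\varepsilon\Big)^{-10}\le r(\varepsilon)\le C\Big(\ln\frac1\varepsilon\Big)^{-1/25}.$$

*Remark.* The majorization flow selects a lower bound of $B_\varepsilon(\rho)$ for each $\varepsilon$ while moving at speed at most one. For general reference states, Corollary 3.3 shows that such a selection can be continuous at $\varepsilon=0$ uniformly over all pairs, but cannot be uniformly Hölder continuous there. We do not claim that our states form a semigroup.

**Outline of the construction.** The state $\hat\rho$ is obtained by clipping $\rho$ relative to $\sigma$ and adding a little noise. Given $\omega$, we apply a filter $K$ which almost annihilates $\omega-\rho$. We then restore what the filter removed, using rare measurement outcomes with extreme likelihood ratios.

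The second step can only add positive operators. So $K$ must be almost a contraction, must almost preserve $\sigma$ from above, and must keep $\rho$ below $\rho$ plus the noise. These are conditions on three Hilbert norms. Section 5 meets all three to a given accuracy, at a cost exponential in a power of the inverse accuracy. Section 6 shows that a cost of this kind is necessary.

**Comparison to other techniques.** Several ingredients have well-known antecedents.

- The operator in Lemma A.2 is that of Datta and Renner [DR09].
- The triangular factors in Lemma A.1 and the decomposition in Lemma 5.2 are matrix analogues of outer cutoff functions and analytic partitions of unity from Hardy space theory [Bou84, Pis92].
- Lemma 5.1 is a quantitative form of the averaging argument behind quasicentral approximate units [Arv77].
- Section 6 uses the classical encoding of operators in configurations of subspaces [GP70]. It also shows that Kraus operators which almost commute with a mixing set of unitaries are almost scalar. An argument of that kind is used in [WCD+26] for a different purpose.

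## 4 Reduction to a bounded spectral range

The eigenvalues of $\rho$ and $\sigma$ may be spread over arbitrarily many scales. The next proposition separates these scales without increasing $\sigma$.

**Proposition 4.1.** *Let $\rho,\sigma$ be states with $\sigma>0$, and let $u>0$ be smaller than an absolute constant. There are finitely many $F_s,R_s\in\mathcal C(\sigma)$ and numbers $\theta_s>0$ such that:*

- (a) $\sum_sF_s^*F_s\le1$ *and* $\sum_sR_s[\sigma]\le\sigma$;
- (b) $F_s[\rho+\sigma]\le\theta_s$;
- (c) $\sum_s\theta_s\|R_s\|_2^2\le\exp(u^{-3})$;
- (d) $\big\|\sum_s(R_sF_s)[x]-x\big\|_1=O(u)$ *for* $x\in\{\rho,\sigma\}$.

*Proof.* Put $\xi=(\rho+\sigma)/2$, $v=u^2$, $\gamma=v^6$ and $m=\lceil1/v\rceil$.

*Spectral windows.* Divide $(0,1]$ into the bands $(\gamma^{i+1},\gamma^i]$, $i\ge0$. For some residue class of $i$ modulo $m$, the eigenvalues of $\xi$ in those bands sum to at most $v$. Delete those bands. A *window* is a maximal run of remaining bands which contains an eigenvalue of $\xi$. Number the windows from the top.

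For window $s$, let $\Pi_s$ be the spectral projection, $n_s$ its rank, and $w_s=\operatorname{Tr}\Pi_s\xi$. Let $\alpha_s$ and $\beta_s$ be its largest and smallest eigenvalues. Then
$$\sum_sw_s\ge1-v,\qquad n_s\le\frac{w_s}{\beta_s},\qquad\frac{\alpha_s}{\beta_s}\le\gamma^{-m},\qquad\alpha_s\le\gamma^{s-r}\beta_r\quad(r<s).\tag{1}$$

*The operators.* Lemma A.1, applied to $\Pi_s/v^2$, gives $G\in\mathcal C(\sigma)$ with $\|G\Pi_s\|\le v$ and $\|1-G\|_2\le\sqrt{n_s}/v$. Set
$$Z=(1-G)/v,\qquad H_s=(1+Z)^{-1}.$$
The real part of $Z$ is positive semidefinite, so $\|e\|^2+\|Ze\|^2\le\|(1+Z)e\|^2$ for every vector $e$. The same holds for $(Z^\sigma)^*$. Hence
$$H_s^*H_s+(1-H_s)^*(1-H_s)\le1,\qquad H_s[\sigma]+(1-H_s)[\sigma]\le\sigma.\tag{2}$$
In particular, $H_s$ and $1-H_s$ lie in $\mathcal C(\sigma)$. The identities $1-H_s=H_sZ$ and $(1+v)H_s=v+H_sG$ give
$$\|1-H_s\|_2\le\sqrt{n_s}/v^2,\qquad\|H_s\Pi_s\|\le2v.\tag{3}$$

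Define
$$F_s'=(1-H_s)H_{s-1}\cdots H_1,\qquad R_s=H_1\cdots H_{s-1}(1-H_s),\qquad\theta_s=\alpha_s/v^2.$$
Let $G_s$ be given by Lemma A.1 for $F_s'[\rho+\sigma]/\theta_s$, and put $F_s=G_sF_s'$. Then (b) holds, and (a) follows from (2) by telescoping. By (1) and (3), the sum in (c) is at most $\gamma^{-m}v^{-6}$. This is at most $\exp(u^{-3})$ for small $u$.

*Proof of (d).* Put $J_s=R_sF_s$ and $A_s=\Pi_s\xi^{1/2}$. By Lemma A.3(i), (1) and (3),
$$\|(1-J_s)A_s\|_2\le\frac2{v^2}\sum_{r<s}\gamma^{(s-r)/2}\sqrt{w_r}+4v\sqrt{w_s}+v\sqrt{2\operatorname{Tr}F_s'[\xi]}.$$
By Young's convolution inequality, the right side has $\ell^2$ norm $O(v)$ as a sequence in $s$. We also have $\sum_sJ_s^*J_s\le1$ and $\operatorname{Tr}A_s^*J_s\xi^{1/2}=\operatorname{Tr}A_s^*J_sA_s$. Expanding the square therefore gives
$$\sum_s\|J_s\xi^{1/2}-A_s\|_2^2\le1-\sum_sw_s+O(v)=O(u^2).$$

Let $x\in\{\rho,\sigma\}$, so that $x\le2\xi$. By Lemma A.3(ii), $\sum_sJ_s[x]$ is within $O(u)$ of $\sum_s\Pi_sx\Pi_s$ in trace norm. Likewise, $x$ is within $O(u)$ of $\sum_{r,s}\Pi_rx\Pi_s$. Finally, for $r<s$,
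$$\|\Pi_rx\Pi_s\|_1\le2\|A_r\|_1\|A_s\|\le2w_r\sqrt{\alpha_s/\beta_r}\le2w_r\gamma^{(s-r)/2}.$$
These terms sum to $O(\sqrt\gamma)$, which proves (d). ∎

## 5 Removing a perturbation and proof of Theorem 3.1

### 5.1 A cutoff for three Hilbert norms

In this subsection $\sigma$ is any positive definite operator. We first treat the two norms defined by $1$ and $\sigma$.

**Lemma 5.1.** *Let $X\ge0$, let $L\ge2$ be an integer, and let $\mathcal A$ be a set of at most $L$ operators. There are $K\in\mathcal C(\sigma)$ and $0\le\varphi\le1$ such that $K[X]\le1$,*
$$\|1-K\|_2^2=\|1-K^\sigma\|_2^2\le L^{O(L)}\operatorname{Tr}X,$$
*and, for all $a\in\mathcal A$,*
$$\|Ka-a\varphi\|\le7\|a\|/L,\qquad\|K^\sigma a-a\varphi\|\le7\|a\|/L.$$

*Proof.* We construct projections $0=P_0\le P_1\le\dots\le P_L$ and operators $K_1,\dots,K_L\in\mathcal C(\sigma)$. Suppose that $P=P_{j-1}$ is given, and put $t_j=\operatorname{Tr}X+L^2\operatorname{rank}P$.

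By Lemma A.1, choose $G$ with $G[X+L^2P]\le1$. Then choose $G'$ with $G'^*\big(L^2G^\sigma[P]\big)G'\le1$. The operator $M=G'^\sharp G\in\mathcal C(\sigma)$ satisfies
$$M[X]\le1,\qquad\|MP\|\le1/L,\qquad\|M^\sigma P\|\le1/L.$$
Put $K_j=M^\sharp M$. Then $K_j^\sigma=K_j^*$, $K_j[X]\le1$ and $\|1-K_j\|_2\le4\sqrt{t_j}$. Moreover,
$$\|K_jP_{j-1}\|\le1/L,\qquad\|P_{j-1}K_j\|\le1/L.\tag{4}$$

Let $P_j$ project onto the span of the following:

- the ranges of $P$, $aP$ and $a^*P$, for $a\in\mathcal A$;
- the left and right singular vectors of $1-K_j$ with singular value greater than $1/L$.

Then
$$\|(1-K_j)(1-P_j)\|\le1/L,\qquad\|(1-P_j)(1-K_j)\|\le1/L.\tag{5}$$
Also $\operatorname{rank}P_j\le(2L+1)\operatorname{rank}P_{j-1}+32L^2t_j$. By induction, $t_j\le L^{O(L)}\operatorname{Tr}X$ for all $j\le L$.

Define
$$K=\frac1L\sum_{j=1}^LK_j,\qquad\varphi=\frac1L\sum_{j=1}^L(1-P_j).$$
We have $K^\sigma=K^*$, and the bounds on $K[X]$ and $\|1-K\|_2$ follow by convexity.

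Put $D_j=P_j-P_{j-1}$ and $D_{L+1}=1-P_L$. By (4) and (5), $K_j$ differs from $(1-P_j)+D_jK_jD_j$ by at most $4/L$ in norm. The $D_j$ are mutually orthogonal, so
$$\|K-\varphi\|=\|K^\sigma-\varphi\|\le5/L.$$
For $a\in\mathcal A$, the construction gives $[P_j,a]=D_jaD_{j+1}-D_{j+1}aD_j$. Orthogonality again yields $\|[\varphi,a]\|\le2\|a\|/L$, which completes the proof. ∎

By enlarging an operator $y$ slightly, we can control the norm it defines as well. The loss must be polynomial in the number $W$ of scales, although the condition number may be of order $4^W$.

**Lemma 5.2.** *Let $0\le y\le1$ and let $W\ge1$ be an integer. There are $z\ge y$ with $\operatorname{Tr}z\le2\operatorname{Tr}y$, and operators $S_k,A_k$ for $0\le k\le W$, such that $\sum_kS_kA_k=1$, $\|A_k\|,\|A_k^\sigma\|\le1$ and $\|S_k\|,\|S_k^\sigma\|\le2$. Moreover, $\pi=z+4^{-W}$ satisfies*
$$\|\pi^{-1/2}S_k\|\,\|A_k\pi^{1/2}\|\le10\sqrt W.$$

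*Proof.* Put $c=1/(32W)$, $z_0=y$ and $A_0=1$. For $k<W$, let $G_k$ be given by Lemma A.1 for $8\cdot4^kA_k[z_k]$. Set
$$S_k=1-G_k,\qquad A_{k+1}=G_kA_k,\qquad z_{k+1}=z_k+c\,4^{-k}S_kS_k^*.$$
Finally, put $S_W=1$ and $z=z_W$. The sum $\sum_kS_kA_k$ telescopes to $1$.

Lemma A.1 gives $\operatorname{Tr}z_{k+1}\le(1+8c)\operatorname{Tr}z_k$, so $\operatorname{Tr}z\le2\operatorname{Tr}y$. It also gives
$$A_{k+1}[z_{k+1}]\le\big(\tfrac18+4c\big)4^{-k}\le4^{-k-1}.$$
Thus $A_k[z_k]\le4^{-k}$ for all $k$. Since $z-z_k\le4^{-k}$, we obtain $A_k[\pi]\le3\cdot4^{-k}$. On the other hand, $S_kS_k^*\le4^k\pi/c$. The product of the two norms is therefore at most $\sqrt{3/c}\le10\sqrt W$. ∎

**Proposition 5.3.** *Let $0\le y\le\theta$ with $\theta>0$, let $W\ge1$ be an integer, and put $f=4^{-W}\theta$. There is $z\ge y$ with $\operatorname{Tr}z\le2\operatorname{Tr}y$ such that $\pi=z+f$ has the following property. For all $\eta\in(0,1)$ and all $\Delta,x_1,\dots,x_4\ge0$, there are an operator $K$ and a contraction $\varphi$ such that:*

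- (i) *If $g\in\{1,\sigma,\pi\}$ and $x_i\le tg$, then $E_i=Kx_i^{1/2}-x_i^{1/2}\varphi$ satisfies $E_iE_i^*\le t\eta^2g$.*
- (ii) $K[\Delta]\le\eta f$.
- (iii) *Both $\theta\|1-K\|_2^2$ and $\theta\|1-K^\sigma\|_2^2$ are at most $L^{O(L)}\operatorname{Tr}\Delta$, where $L=\lceil140W^{3/2}/\eta\rceil$.*

*Remark.* The operator $\pi$ is fixed before $\Delta$ is given. This is what will make $\hat\rho$ independent of $\omega$.

*Proof.* Apply Lemma 5.2 to $y/\theta$, and multiply the resulting $z$ by $\theta$. Apply Lemma 5.1 with
$$X=\frac{4(W+1)^2}{\eta f}\sum_kA_k[\Delta],$$
taking for $\mathcal A$ the $8(W+1)\le L$ operators $A_kx_i^{1/2}$ and $\sigma^{-1/2}A_kx_i^{1/2}$. Call the resulting operators $\tilde K$ and $\varphi$, and put
$$K=\sum_kS_k\tilde KA_k.$$

Since $\|\tilde KA_k\Delta^{1/2}\|\le\sqrt{\eta f}/(2W+2)$, we obtain (ii). The identity $1-K=\sum_kS_k(1-\tilde K)A_k$ and its conjugate by $\sigma^{1/2}$ give (iii). Here the factors $4^W$, $1/\eta$ and the powers of $W$ are absorbed in $L^{O(L)}$.

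For (i), write
$$E_i=\sum_kS_k\big(\tilde KA_kx_i^{1/2}-A_kx_i^{1/2}\varphi\big).$$
For $g=1$ and $g=\pi$, this gives
$$\|g^{-1/2}E_i\|\le\frac7L\sum_k\|g^{-1/2}S_k\|\,\|A_kg^{1/2}\|\sqrt t\le\frac{70(W+1)\sqrt W}{L}\sqrt t\le\eta\sqrt t.$$
For $g=\sigma$, put $a_k=\sigma^{-1/2}A_kx_i^{1/2}$. Then $\|a_k\|\le\sqrt t$ and $\sigma^{-1/2}E_i=\sum_kS_k^\sigma(\tilde K^\sigma a_k-a_k\varphi)$, so the same bound holds. ∎

### 5.2 Making a conversion exact

**Lemma 5.4.** *Let $\omega,\sigma,\hat\rho$ be states, $\lambda\in(0,1)$ and $a<\kappa<b$. Assume that $e_+=\operatorname{Tr}(\omega-b\sigma)_+$ and $e_-=\operatorname{Tr}(a\sigma-\omega)_+$ are positive. Let $\Lambda$ be completely positive with $\Lambda^*(1)\le1-\lambda/2$. Suppose that $X_+,X_-\ge0$ satisfy*

- (a) $\hat\rho-\kappa\sigma=\Lambda(\omega-\kappa\sigma)+X_+-X_-$;
- (b) $\Lambda(\sigma)+\dfrac{X_+}{b-\kappa}+\dfrac{X_-}{\kappa-a}\le\sigma$;
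- (c) $\operatorname{Tr}X_\pm\le\lambda e_\pm/4$.

*Then $(\hat\rho,\sigma)\prec(\omega,\sigma)$.*

*Proof.* Let $P_+$ and $P_-$ be the support projections of $(\omega-b\sigma)_+$ and $(a\sigma-\omega)_+$. Put
$$m_+=\operatorname{Tr}P_+(\omega-\kappa\sigma)=e_++(b-\kappa)\operatorname{Tr}P_+\sigma,$$
$$m_-=\operatorname{Tr}P_-(\kappa\sigma-\omega)=e_-+(\kappa-a)\operatorname{Tr}P_-\sigma,$$
and define
$$\Lambda'(x)=\Lambda(x)+\frac{\operatorname{Tr}P_+x}{m_+}X_++\frac{\operatorname{Tr}P_-x}{m_-}X_-.$$
This map is completely positive. It is trace non-increasing by (c), satisfies $\Lambda'(\sigma)\le\sigma$ by (b), and sends $\omega-\kappa\sigma$ to $\hat\rho-\kappa\sigma$ by (a). These last two operators have the same trace, so the completion of $\Lambda'$ also sends the first to the second. The completion fixes $\sigma$, and therefore sends $\omega$ to $\hat\rho$. ∎

### 5.3 Proof of Theorem 3.1

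Assume first that the dimension is finite and $\sigma>0$. Define $\lambda$ by $\varepsilon=\exp(-2\lambda^{-25})$. We must find a lower bound at distance $O(\lambda)$ from $\rho$. We may assume that $\lambda$ is smaller than any given absolute constant and that $T(\rho,\sigma)\ge4\lambda$, since otherwise $\hat\rho=\sigma$ suffices. Set
$$u=\lambda^3,\qquad\eta=\lambda^{11},\qquad W=\lceil u^{-3}\rceil,\qquad\gamma_+=u^3,\qquad\gamma_-=u^2\eta\,4^{-W}.$$

**Step 1: clipping.** By continuity, there are $0<a<1<b$ such that
$$\Delta_+=(\rho-b\sigma)_+,\qquad\Delta_-=(a\sigma-\rho)_+$$
have traces $\gamma_+$ and $\gamma_-$. These traces are $1$-Lipschitz in $b$ and $a$, and equal $T(\rho,\sigma)$ at $1$. Hence $b\ge1+3\lambda$ and $a\le1-3\lambda$.

Take $F_s,R_s,\theta_s$ from Proposition 4.1, and put $f_s=2\cdot4^{-W}\theta_s$. By part (c),
$$\sum_sf_s\|R_s\|_2^2\le u^2.\tag{6}$$
Let $P_s$ be the spectral projection of $bF_s[\sigma]$ for $[f_s,\infty)$. Let $\mathcal H_s$ be its range, and put $\sigma_s=(P_sF_s)[\sigma]$. Operators on $\mathcal H_s$ are extended by zero, and branches with $P_s=0$ contribute nothing to the maps below. We have
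$$b\sigma_s\ge f_s\ \text{ on }\mathcal H_s,\qquad\sigma_s\le\sigma,\qquad\sum_sR_s[\sigma_s]\le\sigma.\tag{7}$$

On $\mathcal H_s$, let $D_s\in\mathcal C(\sigma_s)$ be given by Lemma A.2 for $x=ub\sigma_s$ and $\Delta=(P_sF_s)[\Delta_+]$. Let $G_s\in\mathcal C(\sigma_s)$ be given by Lemma A.1 for $(D_sP_sF_s)[\Delta_-]/(\eta f_s)$. The operators $B_s=G_sD_sP_sF_s$ satisfy $\sum_sB_s^*B_s\le1$ and $B_s[\rho+\sigma]\le\theta_s$, as well as
$$B_s[\sigma]\le\sigma_s,\qquad B_s[\Delta_+]\le ub\sigma_s,\qquad B_s[\Delta_-]\le\eta f_s.\tag{8}$$

Each of the three new factors causes little disturbance. Put $A=(\rho+\sigma)^{1/2}$, so that $A^2\le2b\sigma+\Delta_+$. By (6), Lemma A.2 and Lemma A.1 respectively,
$$\sum_s\|R_s(1-P_s)F_sA\|_2^2\le2u^2+\gamma_+,$$
$$\sum_s\|(1-D_s)P_sF_sA\|_2^2\le2\gamma_+/u,$$
$$\sum_s\|(1-G_s)D_sP_sF_sA\|_2^2\le4^W\gamma_-/\eta.$$
All three bounds are $O(u^2)$. Define $\Psi(x)=\sum_s(R_sB_s)[x]$. Then $\Psi(\sigma)\le\sigma$. By Proposition 4.1(d) and Lemma A.3(ii),
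$$\|\Psi(\rho)-\rho\|_1=O(u),\qquad\|\Psi(\sigma)-\sigma\|_1=O(u).\tag{9}$$

**Step 2: the state $\hat\rho$.** Apply Proposition 5.3 on $\mathcal H_s$, with reference operator $\sigma_s$, with $y_s=B_s[\rho]+\sigma_s$, and with $\theta=2\theta_s$. It yields $\pi_s=z_s+f_s$. Define
$$h_s=\big(\pi_s^{-1}+(b\sigma_s)^{-1}\big)^{-1},\qquad N=\sum_sR_s[h_s].$$
By (7) and Lemma A.3(iii), $f_s\le2h_s$ on $\mathcal H_s$. Since $h_s\le\pi_s$ and $\sum_s\operatorname{Tr}y_s\le2$, inequality (6) gives $\operatorname{Tr}N\le5$. Set
$$\hat\rho=(1-\lambda)\big(\Psi(\rho)+22\eta N\big)+\kappa\big(\sigma-(1-\lambda)\Psi(\sigma)\big),\tag{10}$$
where $\kappa$ is chosen so that $\operatorname{Tr}\hat\rho=1$.

The last bracket is positive and has trace at least $\lambda$. By (9), $|\kappa-1|=O(u/\lambda)\le\lambda$. Thus $\hat\rho$ is a state with $T(\hat\rho,\rho)=O(\lambda)$, and
$$a<\kappa\le2,\qquad b-\kappa\ge\lambda b.$$
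It remains to prove that $\hat\rho$ is a lower bound.

**Step 3: removing the perturbation.** Fix $\omega\in B_\varepsilon(\rho)$, and put $p=b-\kappa+ub$ and $q=\kappa-a$. We work on one branch $\mathcal H_s$, omitting the index $s$ from newly defined operators. Let
$$Q=B_s[\rho-\kappa\sigma],\qquad x_1=p\sigma_s-Q,\qquad x_2=Q+q\sigma_s+\eta f_s.$$
By (7) and (8),
$$0\le x_1\le2b\sigma_s,\qquad0\le x_2\le3b\sigma_s,\qquad x_2\le2\pi_s.$$
Take $K$ from Proposition 5.3 for these two operators, for $x_3=1$ and $x_4=\sigma_s$, and for $\Delta=B_s[\,|\omega-\rho|\,]$. Write $\Phi(x)=x-K[x]$.

Part (i) for $x_3$ and $x_4$ gives $\|K\|,\|K^{\sigma_s}\|\le1+\eta$. For $x_1$ it gives $E_1E_1^*\le2\eta^2b\sigma_s$. For $x_2$ it applies with both $g=\sigma_s$ and $g=\pi_s$. Lemma A.3(iii) then gives $E_2E_2^*\le6\eta^2h_s$, and also $x_2\le6h_s$. By Lemma A.3(iv),
$$\Phi(x_1)\ge-6\eta b\sigma_s,\qquad\Phi(x_2)\ge-18\eta h_s.\tag{11}$$
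By part (ii), the operator $J=22\eta h_s-(KB_s)[\omega-\rho]$ satisfies
$$20\eta h_s\le J\le24\eta h_s.\tag{12}$$
In part (iii) we have $L=O(\lambda^{-49/2})$, so $L^{O(L)}\le\exp(\lambda^{-25})$. Restoring the index and summing over branches,
$$\sum_s\theta_s\|1-K_s\|_2^2\le\mu^2,\qquad\sum_s\theta_s\|1-K_s^{\sigma_s}\|_2^2\le\mu^2,\qquad\mu:=\exp\big(-\tfrac12\lambda^{-25}\big).\tag{13}$$

**Step 4: verifying Lemma 5.4.** Define
$$\Lambda(x)=(1-\lambda)\sum_s(R_sK_sB_s)[x].$$
Then $\Lambda^*(1)\le(1-\lambda)(1+\eta)^2\le1-\lambda/2$.

On each branch, split $M=\sigma_s^{-1/2}\Phi(x_1)\sigma_s^{-1/2}$ into its positive and negative parts, and multiply them by $\sigma_s^{1/2}$ on both sides. This gives $\Phi(x_1)=V_+-V_-$ with $V_\pm\ge0$. By (11), $V_-\le6\eta b\sigma_s$. Put
$$Y_-=\frac{q}{p+q}V_+,\qquad Y_+=Y_-+\Phi(Q)+J,\qquad X_\pm=(1-\lambda)\sum_sR_s[Y_{\pm,s}].$$
Condition (a) follows directly from (10).

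To see that $Y_+\ge0$, use the identity $(p+q)Q=p(x_2-\eta f_s)-qx_1$. Together with (11), (12) and $\Phi(1)\le1$, it gives
$$Y_+=\frac p{p+q}\big(\Phi(x_2)-\eta f_s\Phi(1)\big)+\frac q{p+q}V_-+J\ge(-18-2+20)\eta h_s=0.$$

For condition (b), we use $Q+x_1=p\sigma_s$, $h_s\le b\sigma_s$ and $p\ge\lambda b$ to obtain
$$\frac{Y_+}p+\frac{Y_-}q=\frac{V_++\Phi(Q)+J}p=\Phi(\sigma_s)+\frac{V_-+J}p\le\Phi(\sigma_s)+\frac{30\eta}\lambda\sigma_s.$$
Since $p/(b-\kappa)\le1+\lambda^2$ and $\Phi(\sigma_s)\le\sigma_s$, it follows that
$$\frac{Y_+}{b-\kappa}+\frac{Y_-}{\kappa-a}\le\Phi(\sigma_s)+\lambda\sigma_s.$$
Also $(KB_s)[\sigma]\le K[\sigma_s]$. The left side of (b) is therefore at most $(1-\lambda^2)\sum_sR_s[\sigma_s]\le\sigma$.

For condition (c), the bound $x_1\le2b\sigma_s$ gives $\|M\|_2\le6b\|1-K^{\sigma_s}\|_2$. Moreover,
$$\operatorname{Tr}V_+\le\|\sigma_s\|_2\|M\|_2,\qquad\|\sigma_s\|_2^2\le\theta_s\operatorname{Tr}\sigma_s.$$
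By Cauchy–Schwarz and (13), the traces of the $V_+$ sum to at most $6b\mu$. Hence
$$\operatorname{Tr}X_-\le12\mu/\lambda\le\lambda\gamma_-/8,$$
where we used $\gamma_-\ge\exp(-2\lambda^{-9})$.

Next, for $x\in\{\rho,\sigma\}$, Lemma A.3(ii) gives
$$\|\Phi(B_s[x])\|_1\le3\sqrt{\theta_s}\,\|1-K\|_2\sqrt{\operatorname{Tr}B_s[x]}.$$
So the trace norms of the $\Phi(Q)$ sum to $O(\mu)$. Using (12) and $\operatorname{Tr}N\le5$,
$$\operatorname{Tr}X_+\le O(\mu/\lambda)+120\eta\le\lambda^{10}/8=\lambda\gamma_+/8.$$
Finally, $e_\pm\ge\gamma_\pm-\varepsilon\ge\gamma_\pm/2$. Thus (c) holds, and Lemma 5.4 gives $(\hat\rho,\sigma)\prec(\omega,\sigma)$.

**Step 5: singular $\sigma$ and infinite dimension.** In finite dimension, approximate $\sigma$ by full-rank states, and pass to a subsequence along which the lower bounds converge. For each $\omega$, compactness of the set of channels shows that the limit is reached from $\omega$ by a channel fixing $\sigma$.

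On a separable space, choose a finite-rank projection $P$ commuting with $\sigma$, with $\operatorname{Tr}P\rho$ as close to $1$ as we wish. Put
$$\mathcal E(x)=PxP\oplus\operatorname{Tr}(1-P)x.$$
Let $\mathcal R$ measure which summand is occupied, keep the first, and replace the second by the normalization of $(1-P)\sigma$ (or by any state if this vanishes). Then $\mathcal{RE}(\sigma)=\sigma$, and $\mathcal{RE}(\rho)$ is arbitrarily close to $\rho$. The channel $\mathcal R$ sends a lower bound of $B_\varepsilon(\mathcal E(\rho))$ relative to $\mathcal E(\sigma)$ to a lower bound of $B_\varepsilon(\rho)$ relative to $\sigma$. Increasing $C$ slightly completes the proof. ∎

## 6 A rigid pair of states and proof of Theorem 3.2

We construct a pair which forces every channel that nearly preserves it to act almost trivially on $\ell$ qubits. Such a channel cannot remove a small pure component from its input.

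**The unitaries.** Let $n=2^\ell$. On $\ell$ qubits, put $U_3=1$. Let $U_4$ be a Hadamard gate on the first qubit followed by the cyclic shift of the qubits, and let $U_5$ be the Pauli $X$ on the first qubit.

We have $U_4^{2\ell}=1$. The operators $U_4^jU_5U_4^{-j}$, $1\le j\le2\ell$, are the Pauli $X$ and $Z$ operators on the individual qubits. Hence the words
$$w=\prod_{j=1}^{2\ell}\big(U_4U_5^{e_j}\big),\qquad e\in\{0,1\}^{2\ell},$$
have length at most $4\ell$ and list all Pauli operators up to phases. Their uniform average therefore satisfies
$$\mathbb E_w\,w^*kw=\tau(k)1,\qquad\tau(k):=\tfrac1n\operatorname{Tr}k.\tag{14}$$

**The states.** Put $t=c_0/\ell$, where $c_0$ is a small absolute constant, and set $\delta=t^{10}$ and $\varepsilon=1/(t^3n)$. We take $\ell$ large enough that $\varepsilon\le\frac12$. In $(\mathbb C^n)^{\oplus5}$, consider the subspace
$$V=\{z:\ z_i=z_1+U_iz_2\ \text{ for }i=3,4,5\}.$$
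Let $P$ be the projection onto $V^\perp$, and put $A=P+t(1-P)$. Define
$$g=\bigoplus_{j=1}^5t^{2(j-1)}1,\qquad h=\bigoplus_{j=1}^5s^{2(5-j)}1,\qquad\rho=\frac{AgA}Z,\qquad\sigma=\frac{AhA}{Z'},$$
where $Z,Z'\in[t^2n,5n]$ are the normalizations. For part 1 take $s=t$. For part 2 take $s=t/\sqrt M$, and call the second state $\sigma_M$.

Given $\rho'\in B_\delta(\rho)$, put $g'=ZA^{-1}\rho'A^{-1}$. Then $\|g'-g\|_1\le10nt^8$, so its diagonal blocks satisfy
$$\operatorname{Tr}g'_{ii}\le11nt^{2(i-1)},\qquad\operatorname{Tr}g'_{11}\ge n/2.\tag{15}$$
In part 1, put $h'=Z'A^{-1}\sigma'A^{-1}$, which likewise has $\operatorname{Tr}h'_{ii}\le11nt^{2(5-i)}$. In part 2, put $h'=Mh$. In both cases, the operator
$$N_0=\sum_{i>j}2t^{-2(j-1)}g'_{ii}+\sum_{i<j}s^{-2(5-j)}h'_{ii}$$
on $\mathbb C^n$ has trace $O(nt^2)$.

For a unit vector $v\in\mathbb C^n$, let $\hat v=(v,0,0,0,0)$ and
$$\omega_v=(1-\varepsilon)\rho+\varepsilon\frac{A\hat v\hat v^*A}{\|A\hat v\|^2}\in B_\varepsilon(\rho).$$
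Suppose, for a contradiction, that a channel as in the theorem exists for every $\omega_v$. Write its Kraus operators, which depend on $v$, as $Ak_\alpha A^{-1}$. With $\beta=\varepsilon Z/\|A\hat v\|^2\in[t^{-1},5t^{-5}]$, we have
$$\sum_\alpha k_\alpha\big[(1-\varepsilon)g+\beta\hat v\hat v^*\big]=g',\qquad\sum_\alpha k_\alpha[h]\le h',\qquad\sum_\alpha k_\alpha^*A^2k_\alpha=A^2.\tag{16}$$

**The Kraus operators almost commute with the unitaries.** Let $k_\alpha^{ij}$ denote the blocks of $k_\alpha$. The diagonal blocks of the first two relations in (16) give
$$\sum_\alpha k_\alpha^{ij}(k_\alpha^{ij})^*\le N_0\qquad(i\ne j).\tag{17}$$
The third relation gives $\sum_\alpha\|Pk_\alpha z\|^2\le t^2\|z\|^2$ for $z\in V$.

For $i=3,4,5$, the map $\phi_i(z)=z_i-z_1-U_iz_2$ vanishes on $V$. The maps
$$\iota_1x=(x,0,x,x,x),\qquad\iota_2x=(0,x,x,U_4x,U_5x)$$
take values in $V$. Therefore
$$\sum_\alpha(\phi_ik_\alpha\iota_m)^*(\phi_ik_\alpha\iota_m)\le12t^2\qquad(m=1,2).\tag{18}$$

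Up to terms containing off-diagonal blocks, $\phi_ik_\alpha\iota_1$ equals $k_\alpha^{ii}-k_\alpha^{11}$, and $\phi_ik_\alpha\iota_2$ equals $k_\alpha^{ii}U_i-U_ik_\alpha^{22}$. For $i=3$, their difference is $k_\alpha^{22}-k_\alpha^{11}$. For $i=4,5$,
$$[k_\alpha^{11},U_i]=(k_\alpha^{11}-k_\alpha^{ii})U_i+(k_\alpha^{ii}U_i-U_ik_\alpha^{22})+U_i(k_\alpha^{22}-k_\alpha^{11}).$$
So this commutator is a sum of $O(1)$ operators from (17) and (18), each multiplied on both sides by fixed unitaries.

Let $N$ be a sufficiently large constant times $t^2+\sum_UU[N_0]$, where $U$ runs over the unitaries appearing on the left. Then $N$ is *independent of $v$* and $\operatorname{Tr}N=O(nt^2)$. For $i=4,5$ and all unit vectors $x,y$,
$$\sum_\alpha\big|\langle x,[k_\alpha^{11},U_i]y\rangle\big|^2\le\langle x,Nx\rangle,\qquad\sum_\alpha\big\|[k_\alpha^{11},U_i]\big\|_2^2=O(nt^2).\tag{19}$$

**Choice of $v$.** For a word $w$, let $w_j$ be the product of its $j$ rightmost letters. For uniformly random $v$, the mean of $\langle v,g'_{11}v\rangle$ is at most $11$, and the mean of $\langle w_jv,Nw_jv\rangle^{1/2}$ is $O(t)$. By Markov's inequality, we can fix $v$ such that
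$$\langle v,g'_{11}v\rangle\le33,\qquad\mathbb E_w\sum_j\langle w_jv,Nw_jv\rangle^{1/2}=O(\ell t).\tag{20}$$
From now on we use the channel belonging to this $v$.

**The contradiction.** For a unit vector $x$, define the Euclidean vector $F(x)=(\langle x,k_\alpha^{11}x\rangle)_\alpha$. The first relation in (16) gives $\beta\|F(v)\|^2\le33$, so $\|F(v)\|=O(\sqrt t)$. The entries of $F(U_ix)-F(x)$ are $\langle U_ix,[k_\alpha^{11},U_i]x\rangle$. Telescoping along each word and using (14), (19) and (20), we obtain
$$\Big(\sum_\alpha|\tau(k_\alpha^{11})|^2\Big)^{1/2}=\|\mathbb E_wF(wv)\|=O(\sqrt t+\ell t).$$
Telescoping with the second bound in (19) gives
$$\Big(\sum_\alpha\|k_\alpha^{11}-\tau(k_\alpha^{11})\|_2^2\Big)^{1/2}\le\mathbb E_w\Big(\sum_\alpha\|[k_\alpha^{11},w]\|_2^2\Big)^{1/2}=O(\ell t\sqrt n).$$
Thus $\sum_\alpha\|k_\alpha^{11}\|_2^2=O(t+c_0^2)\,n$.

The third relation in (16) gives $\sum_\alpha\|k_\alpha\hat v\|^2\le t^{-2}$. Taking the trace of the first block of the first relation, and using (15) and (17), we find
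$$\frac n2\le\operatorname{Tr}g'_{11}\le\sum_\alpha\|k_\alpha^{11}\|_2^2+4\operatorname{Tr}N_0+\beta t^{-2}\le O(t+c_0^2)\,n+5t^{-7}.$$
This is false when $c_0$ is small and $\ell$ is large. Both parts of Theorem 3.2 follow. ∎

## 7 Smoothing divergences via approximate flattest states

### 7.1 One state for all divergences

The smoothed version of a divergence $D$ is
$$D^\varepsilon(\rho\|\sigma)=\inf_{\omega\in B_\varepsilon(\rho)}D(\omega\|\sigma).$$

**Previously known results.** For probability vectors, one clipped vector attains this infimum for every classical divergence [Gou26, Theorem 6]; see also [vNW17]. Common optimizers for approximate conversions of quasiclassical states are studied in [MML+26]. The quantum bounds of [Gou26] proceed through measured divergences, and do not give a common smoothing state for a noncommuting pair.

**New results.** The following statement assumes nothing about $D$ beyond data processing. It covers discontinuous divergences, such as the Belavkin–Staszewski relative entropy, as well as regularized ones.

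**Corollary 7.1.** *Let $\rho,\sigma$ be states, let $\varepsilon\in(0,1)$, and let $\hat\rho$ and $\delta=C(\ln\frac1\varepsilon)^{-1/25}$ be as in Theorem 3.1. Every divergence $D$ satisfies*
$$D^\delta(\rho\|\sigma)\le D(\hat\rho\|\sigma)\le D^\varepsilon(\rho\|\sigma).$$
*In particular, $(\sup_iD_i)^\delta\le\sup_iD_i^\varepsilon$ for every family of divergences.*

*Conversely, take $\rho,\sigma,\varepsilon,\delta$ from Theorem 3.2. For every $\rho'\in B_\delta(\rho)$, some continuous, jointly convex divergence $D$ has $D(\rho'\|\sigma)>D^\varepsilon(\rho\|\sigma)$.*

*Proof.* The first part follows from Theorem 3.1 and data processing.

For the converse, choose $\omega\in B_\varepsilon(\rho)$ with $(\rho',\sigma)\not\prec(\omega,\sigma)$. The pairs $(\Lambda(\omega),\Lambda(\sigma))$, as $\Lambda$ ranges over channels into the space of $\rho'$, form a compact convex set. Choose self-adjoint $X,Y$ which strictly separate $(\rho',\sigma)$ from this set, with the larger value at $(\rho',\sigma)$. Then
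$$D(\alpha\|\beta)=\max_\Lambda\big(\operatorname{Tr}X\Lambda(\alpha)+\operatorname{Tr}Y\Lambda(\beta)\big)$$
is a continuous, jointly convex divergence, and $D(\rho'\|\sigma)>D(\omega\|\sigma)$. ∎

### 7.2 Least favourable pairs

In robust statistics both hypotheses are uncertain. Two total variation balls contain a least favourable pair [Hub65, HS73]. Here is an approximate quantum counterpart, in the sense of relative majorization.

**Corollary 7.2.** *There is an absolute constant $C$ with the following property. For all states $\rho,\sigma$ and $\varepsilon\in(0,1)$, there are states $\hat\rho,\hat\sigma$, within $C(\ln\frac1\varepsilon)^{-1/25}$ of $\rho,\sigma$ respectively, such that*
$$(\hat\rho,\hat\sigma)\prec(\omega,\omega')\qquad\text{for all }\omega\in B_\varepsilon(\rho),\ \omega'\in B_\varepsilon(\sigma).$$
*The distance bound cannot be replaced by $o\big((\ln\frac1\varepsilon)^{-10}\big)$.*

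*Proof.* We may assume $\varepsilon\le1/256$, since otherwise any pair with $\hat\rho=\hat\sigma$ will do. Put $\xi=(\rho+\sigma)/2$. Let $\hat\rho$ be the lower bound of $B_{4\sqrt\varepsilon}(\rho)$ relative to $\xi$ given by Theorem 3.1, and set $\hat\sigma=2\xi-\hat\rho$.

Given $\omega,\omega'$, put $\xi'=(\omega+\omega')/2$ and $\Delta=(\xi'-\xi)_+$, so that $\operatorname{Tr}\Delta\le\varepsilon$. Lemma A.2 for $\xi$ and $\Delta$ gives a contraction $K$ with $K[\xi']\le\xi$. Since $\omega\le2(\xi+\Delta)$, it also gives $\|(1-K)\omega^{1/2}\|_2^2\le2\varepsilon$. The completion $\Theta$ of $x\mapsto K[x]$ therefore satisfies
$$\Theta(\xi')=\xi,\qquad T(\Theta(\omega),\rho)\le2\sqrt{2\varepsilon}+\varepsilon\le4\sqrt\varepsilon.$$
Follow $\Theta$ by a channel which fixes $\xi$ and sends $\Theta(\omega)$ to $\hat\rho$. By linearity, the composition sends $\omega'$ to $\hat\sigma$. So $\hat\sigma$ is a state, and $T(\hat\sigma,\sigma)=T(\hat\rho,\rho)$.

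The last assertion follows from part 1 of Theorem 3.2. ∎

*Remark.* The channel depends on $(\omega,\omega')$. Unlike the classical theorem, the corollary does not provide a single minimax test.

### 7.3 Connection to thermodynamics

Let $\sigma$ be a Gibbs state, and allow all Gibbs-preserving channels. For coherent states this class is strictly more powerful than thermal operations [FOR15], and Theorem 3.1 concerns only the larger class.

The theorem replaces an approximate preparation task by an exact one. Any resource from which $\rho$ can be prepared with error $\varepsilon$ can be used to prepare $\hat\rho$ with no error. The state $\hat\rho$ does not depend on the resource, and the bound on its distance from $\rho$ does not depend on the Hamiltonian, the temperature or the size of the system.

Theorem 3.2 shows the price of coherence. On a system of dimension $5\cdot2^\ell$, an exponentially small uncertainty in the initial state can force an inverse-polynomial change in any state which is guaranteed to be reachable.

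Relaxing the Gibbs condition to $\Lambda(\sigma)\le M\sigma$ is the usual way to allow a work cost of $\ln M$, in units of the temperature [FR18]. By part 2 of Theorem 3.2, no work budget chosen independently of the Hamiltonian removes this obstruction.

## Appendix A: Elementary properties of contractions

**Lemma A.1.** *Let $\sigma>0$ and $X\ge0$. There is $G\in\mathcal C(\sigma)$ with $G[X]\le1$ and*
$$\|1-G\|_2^2\le\operatorname{Tr}X,\qquad\|1-G^\sigma\|_2^2\le\operatorname{Tr}X.$$
*There is also $G'\in\mathcal C(\sigma)$ with $G'^*XG'\le1$ which obeys the same two bounds.*

*Proof.* Choose an eigenbasis $e_1,\dots,e_d$ of $\sigma$ with non-decreasing eigenvalues. Then $\sigma$ is a non-negative combination of the projections $Q_i$ onto $\operatorname{span}\{e_j:j\ge i\}$. A lower triangular contraction $G$ satisfies $G[Q_i]\le Q_i$, and hence belongs to $\mathcal C(\sigma)$.

By Cholesky factorization, there is a lower triangular $G$ with positive diagonal such that $G(1+X)G^*=1$. It is a contraction and $G[X]\le1$. Every contraction $K$ satisfies $\|1-K\|_2^2\le2\operatorname{Re}\operatorname{Tr}(1-K)$. For both $K=G$ and $K=G^\sigma$, the right side equals
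$$2\sum_i(1-G_{ii})\le-2\sum_i\ln G_{ii}=\ln\det(1+X)\le\operatorname{Tr}X.$$
For $G'$, use Cholesky factorization in the reverse order of the basis. It gives a lower triangular $G'$ with positive diagonal and $G'^*(1+X)G'=1$. ∎

**Lemma A.2** (after [DR09]). *Let $x,\Delta\ge0$, and put $K=x^{1/2}(x+\Delta)^{-1/2}$, with the inverse taken on the support. Then $K$ is a contraction, $K[x+\Delta]=x$, and*
$$\|(1-K)(x+\Delta)^{1/2}\|_2^2\le\operatorname{Tr}\Delta.$$
*If $x>0$, then $K\in\mathcal C(x)$.*

*Proof.* The inequality $x\le x+\Delta$ gives $K^*K\le1$ and $K[x]\le K[x+\Delta]=x$. The squared norm equals
$$\operatorname{Tr}(2x+\Delta)-2\operatorname{Tr}x^{1/2}(x+\Delta)^{1/2}.$$
This is at most $\operatorname{Tr}\Delta$, because $(x+\Delta)^{1/2}\ge x^{1/2}$. ∎

**Lemma A.3.**

- (i) *For contractions $B_1,\dots,B_m$ and any operator $A$,*
$$\|(1-B_1\cdots B_m)A\|_2\le\sum_i\|(1-B_i)A\|_2.$$
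- (ii) *For a family $A=(A_s)$, write $|A|=(\sum_s\|A_s\|_2^2)^{1/2}$. Then*
$$\sum_s\|A_sA_s^*-B_sB_s^*\|_1\le|A-B|\,(|A|+|B|).$$
- (iii) *Let $g_1,g_2>0$ and $h=(g_1^{-1}+g_2^{-1})^{-1}$. Then $h\le g_1$ and $h\le g_2$. If $0\le x\le g_1$ and $x\le g_2$, then $x\le2h$.*
- (iv) *If $Kx^{1/2}=x^{1/2}\varphi+E$ with $\|\varphi\|\le1$, then for $0<\eta\le1$,*
$$K[x]\le(1+\eta)x+\tfrac2\eta EE^*.$$

*Proof.* For (i), iterate $1-B_1B_2=(1-B_1)+B_1(1-B_2)$. For (ii), write $AA^*-BB^*=(A-B)A^*+B(A-B)^*$ and apply Cauchy–Schwarz. In (iii), the first claim follows from $h^{-1}\ge g_i^{-1}$. For the second, add the inequalities $x^{1/2}g_i^{-1}x^{1/2}\le1$. For (iv), use $(A+E)(A+E)^*\le(1+\eta)AA^*+(1+\eta^{-1})EE^*$. ∎

## References

[Arv77] W. Arveson. Notes on extensions of C*-algebras. *Duke Math. J.* 44 (1977).

[BG17] F. Buscemi and G. Gour. Quantum relative Lorenz curves. arXiv:1607.05735.

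[Bou84] J. Bourgain. New Banach space properties of the disc algebra and $H^\infty$. *Acta Math.* 152 (1984).

[DR09] N. Datta and R. Renner. Smooth entropies and the quantum information spectrum. *IEEE Trans. Inf. Theory* 55 (2009).

[FOR15] P. Faist, J. Oppenheim and R. Renner. Gibbs-preserving maps outperform thermal operations in the quantum regime. arXiv:1406.3618.

[FR18] P. Faist and R. Renner. Fundamental work cost of quantum processes. arXiv:1709.00506.

[Gou26] G. Gour. Optimal universal bounds for quantum divergences. arXiv:2603.09885.

[GP70] I. M. Gelfand and V. A. Ponomarev. Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. *Colloq. Math. Soc. János Bolyai* 5 (1970).

[HD17] E. P. Hanson and N. Datta. Maximum and minimum entropy states yielding local continuity bounds. arXiv:1706.02212.

[HD19] E. P. Hanson and N. Datta. Universal proofs of entropic continuity bounds via majorization flow. arXiv:1909.06981.

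[HOS18] M. Horodecki, J. Oppenheim and C. Sparaciari. Approximate majorization. arXiv:1706.05264.

[HS73] P. J. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* 1 (1973).

[Hub65] P. J. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.* 36 (1965).

[HY10] S.-W. Ho and R. W. Yeung. The interplay between entropy and variational distance. *IEEE Trans. Inf. Theory* 56 (2010).

[MML+26] F. Meroi, C. Massri, M. Losada, G. Bellomo and G. M. Bosyk. Population capacity and the geometry of thermomajorization. arXiv:2610.35433.

[Pis92] G. Pisier. Interpolation between $H^p$ spaces and non-commutative generalizations I. *Pacific J. Math.* 155 (1992).

[vNW17] R. van der Meer, N. H. Y. Ng and S. Wehner. Smoothed generalized free energies for thermodynamics. arXiv:1706.03193.

[WCD+26] L. H. Wolff, M. Christandl, B. Durhuus, C. Hirche and A. Winter. Incompressible quantum information. arXiv:2611.28361.
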